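# The Worth of the Support Prior: Sharp Oracle Rates for Truncated ℓ₀ Denoising of White Gaussian Images in Tight Frames

Claude

*Autonomous unpublished manuscript*

**Abstract**

Truncated ℓ₀ models penalize only the frame coefficients that a reference image marks as small. We ask how much this support prior can gain when the image has no sparsity. The image is white Gaussian, with standard deviation $s\ge1$ times that of the Gaussian noise, and an oracle supplies the support. For $n\ge r^2$ pixels we determine, up to absolute constants, the least denoising error over all tight frames of redundancy at most $r$.

In units of the noise variance, this error is $\min\{1,s^2/r^2\}$ for the unrelaxed model with the best support. It has the same order for the ℓ₂-relaxed model with a support thresholded from the true image. For the relaxed model it falls to $\min\{1,s/r^2\}$ when the support may be any function of the image, and to $1/r^2$ when it may also depend on the noise. The last lower bound holds even if the oracle gives every coefficient its own nonnegative weight. The upper bounds use randomly constructed frames.

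*Keywords:* Tight frame, Support prior, Truncated ℓ₀ regularization, Oracle risk, Vector balancing

## 1. Introduction

Image restoration seeks an image $x\in\mathbb R^n$ from an observation

$$y=Ax+\omega, \tag{1}$$

where $A$ is a degradation matrix and $\omega$ is noise. Let $\mathcal D\in\mathbb R^{m\times n}$ be a tight frame, so that $\mathcal D^*\mathcal D=I$. Its redundancy is $m/n$. Support-driven methods take a reference image and form the index set

$$T=\{i:|(\mathcal Dx^{\rm ref})_i|\le\tau\},\qquad \tau=\|\mathcal Dx^{\rm ref}\|_\infty/\eta. \tag{2}$$

The complement of $T$ is the detected support, which is left unpenalized. He, Wang and Xiang [2] restore the image with the *exact*, or unrelaxed, truncated model

$$\min_u\ \lambda\|(\mathcal Du)_T\|_0+\tfrac12\|Au-y\|^2. \tag{3}$$

He et al. [1] use the *ℓ₂-relaxed* truncated model

$$\min_{u,a}\ \lambda\|a_T\|_0+\tfrac\mu2\|\mathcal Du-a\|^2+\tfrac12\|Au-y\|^2, \tag{4}$$

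which they solve by proximal alternating adaptive hard thresholding (PAAHT).

The experiments in [1] indicate that sparsity, support and relaxation each contribute to the result. In [2], the true image is also tried as the reference, and this oracle is used to gauge the room for further improvement. This suggests a question. **How much is a perfect support prior worth by itself, and does the relaxation increase its worth?**

To separate support from sparsity, we denoise a white Gaussian image whose standard deviation is $s\ge1$ times that of the noise. No estimator based on $y$ alone can then remove more than half of the noise energy. Our contributions are as follows.

- For $n\ge r^2$, we find sharp oracle rates over tight frames of redundancy at most $r$ (Theorem 3.1). The relaxation matters. With an image-based support, the exact model gains only a constant factor once $s\ge r$. The relaxed model keeps gaining until $s$ is of order $r^2$.
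- We prove a ceiling for every analysis operator. An oracle that knows the image and the noise, and chooses $rn$ nonnegative weights, reduces the error by a factor of at most $Cr^2$ (Proposition 3.4).
- We show that thresholding the true image can miss the best image-based error by a factor of order $r$. A balancing rule attains the best order in a suitable frame (Algorithm 1).
- In a random, highly redundant frame with suitable parameters, (2) and (4) return nearly a multiple of the reference image. This also holds for deblurring, provided $A$ does not nearly annihilate the reference (Theorem 4.1).

Section 2 reviews related work. Section 3 states the main theorem and proves the lower bounds. Section 4 proves the upper bounds, and Section 5 concludes.

## 2. Related work

Table 1 lists the notation.

| Notation | Meaning |
|---|---|
| $\Vert\cdot\Vert$ | Euclidean or operator norm |
| $\mathcal D_J$ | Rows of $\mathcal D$ indexed by $J$ |
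| $P_J,\ Q_J$ | Orthogonal projection onto $\ker\mathcal D_J$, and $I-P_J$ |
| $H_J$ | $(I+\mu\mathcal D_J^*\mathcal D_J)^{-1}$ |
| $c,\ C$ | Positive absolute constants that may change between lines |
| $f\asymp g$ | $cg\le f\le Cg$ |

Table 1: Notation.

### 2.1. Truncated and relaxed ℓ₀ models

The ℓ₂-relaxed prior is due to Portilla [3]. Removing a detected support from the penalty follows Wang and Yin [4].

We need the form of the solutions for $A=I$. Fix the set $\Lambda\subseteq T$ on which $a$ vanishes, and minimize the remaining quadratic. This shows that a global minimizer of (4) is $\hat x=H_\Lambda y$, where $\Lambda$ attains

$$\Psi(y)=\max_{\Lambda\subseteq T}\Big\{\tfrac12\langle y,H_\Lambda y\rangle-\lambda|T\setminus\Lambda|\Big\}. \tag{5}$$

The same holds for (3), with $P_\Lambda$ in place of $H_\Lambda$. We break ties by a fixed ordering of the sets.

If $\lambda>\|y\|^2/2$, comparison with the zero image gives $\Lambda=T$. Also, $\|\hat x\|\le\|y\|$ for every $\lambda$. By dominated convergence as $\lambda\to\infty$, we may therefore use $H_Ty$ and $P_Ty$ when proving upper bounds.

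### 2.2. Oracles and quantized frame expansions

In an orthonormal basis, Donoho and Johnstone [5] showed that a support oracle can be imitated. With unit noise, a thresholding estimator has total risk at most $(2\log n+1)(1+\text{oracle risk})$. Redundant analysis operators behave differently. Giryes, Plan and Vershynin [6] showed that their low-dimensional kernels can contain exponentially large packings, which obstructs stable recovery from few measurements.

A mean squared error of order $r^{-2}$ is familiar from quantized frame expansions [7, 8]. Rule (2) is a one-bit phaseless quantizer. For such measurements, Chen and Yuan [9] obtained the same order up to logarithms.

Lower bounds of this kind count the cells of a hyperplane arrangement. An arbitrary support, however, carries up to $rn$ bits, and adaptively chosen bits can give exponentially small error [10]. Counting supports gives a lower bound of only order $4^{-r}$, and it gives nothing for real weights. To our knowledge, the oracle rates of (3) and (4) have not been determined before.

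### 2.3. Tools

If $z\sim N(z_0,I_k)$ and $\theta,b>0$, then

$$\mathbb E\,e^{-\theta\|z\|^2/2}\le(1+\theta)^{-k/2},\qquad \mathbb P(\|z\|^2\le bk)\le(eb)^{k/2}. \tag{6}$$

The second bound follows from the first with $\theta=1/b$.

For $k\ge l$, the singular values of a $k\times l$ standard Gaussian matrix lie within $\sqrt l+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$ [11]. We also use Chernoff bounds, Gaussian concentration, symmetrization and the contraction principle [12].

A family of sets *shatters* $J$ if its intersections with $J$ include every subset of $J$. Pajor's lemma [13] states that a family of $N$ distinct subsets of a finite set shatters at least $N$ sets.

## 3. Oracle model and lower bounds

### 3.1. Oracle model and main theorem

Let $A=I$, and let $x\sim N(0,s^2I_n)$ and $\omega\sim N(0,I_n)$ be independent, with $s\ge1$. The error of an estimate $u$ is

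$$R(u)=\tfrac1n\,\mathbb E\|u-x\|^2 .$$

The best estimate based on $y$ alone is the Wiener filter, with error $s^2/(1+s^2)\ge1/2$. We consider three classes of oracle:

- **thr:** $T=\{i:|(\mathcal Dx)_i|\le\tau\}$, where $\tau\ge0$ may depend on $x$. This is (2) with the true image as reference and $\eta$ tuned to it.
- **img:** $T$ is any measurable function of $x$.
- **all:** $T$ is any measurable function of $x$ and $\omega$.

Write $R_{\rm ex}^{\bullet}(\mathcal D)$ and $R_{\rm rel}^{\bullet}(\mathcal D)$ for the infimum of $R(\hat x)$ in models (3) and (4), respectively. The infimum is over fixed parameters $\lambda,\mu>0$ and oracles of class $\bullet$.

**Theorem 3.1.** *Let $r\ge2$ be an integer, $n\ge r^2$ and $s\ge1$. With infima taken over tight frames having at most $rn$ rows,*

$$\begin{aligned}
\text{(a)}\quad&\inf_{\mathcal D}R^{\rm img}_{\rm ex}\asymp\inf_{\mathcal D}R^{\rm all}_{\rm ex}\asymp\min\{1,s^2/r^2\},\\
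\text{(b)}\quad&\inf_{\mathcal D}R^{\rm thr}_{\rm rel}\asymp\min\{1,s^2/r^2\},\\
\text{(c)}\quad&\inf_{\mathcal D}R^{\rm img}_{\rm rel}\asymp\min\{1,s/r^2\},\\
\text{(d)}\quad&\inf_{\mathcal D}R^{\rm all}_{\rm rel}\asymp1/r^2.
\end{aligned}$$

For example, at $s=r$ the four rates are $1$, $1$, $1/r$ and $1/r^2$.

In the rest of this section, $\mathcal D$ is any matrix with $m\le rn$ rows, and $\rho=s/r$.

### 3.2. Two lemmas

The first lemma writes a relaxed solution as an average of exact ones. It is a form of the theorem of Ben-Tal and Teboulle on weighted least squares [14]. It is also known as a formula for determinantal sampling [15]. We include the short proof.

**Lemma 3.2.** *If $W$ is a nonnegative diagonal matrix, there are probabilities $\pi_J$, indexed by sets of rows, such that*

$$(I+\mathcal D^*W\mathcal D)^{-1}=\sum_J\pi_JP_J .$$

**Proof.** Put $B=W^{1/2}\mathcal D$ and $\pi_J=\det(B_JB_J^*)/\det(I+BB^*)$. Expansion in principal minors shows that these numbers sum to one. For a unit vector $z$, the matrix determinant lemma and the same expansion give

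$$\begin{aligned}
\langle z,(I+B^*B)^{-1}z\rangle\det(I+BB^*)&=\det\big(I+B(I-zz^*)B^*\big)\\
&=\sum_J\det\big(B_J(I-zz^*)B_J^*\big)\\
&=\sum_J\det(B_JB_J^*)\,\langle z,P_Jz\rangle .
\end{aligned}$$

In the last step, terms with dependent rows vanish on both sides. For the other terms, $\ker B_J=\ker\mathcal D_J$. ∎

The second lemma says that a kernel cannot typically be both close to the image and nearly orthogonal to the noise.

**Lemma 3.3.** *With $c_0=e^{-3}$,*

$$\mathbb E\min_J\big(\|Q_Jx\|^2+\rho^2\|P_J\omega\|^2\big)\ge c_0\rho^2n. \tag{7}$$

*The same holds with $\operatorname{tr}P_J$ in place of $\|P_J\omega\|^2$.*

**Proof.** It suffices to consider sets $J$ of independent rows. Put $Z_J=\rho^{-2}\|Q_Jx\|^2+\|P_J\omega\|^2$ and $\theta=e^3$. If $|J|=k$, then (6) gives

$$\mathbb E\,e^{-\theta Z_J/2}\le(1+\theta r^2)^{-k/2}(1+\theta)^{-(n-k)/2}\le\theta^{-n/2}r^{-k}.$$

The sum over $J$ is at most $\theta^{-n/2}(1+1/r)^m\le e^{-n/2}$. Jensen's inequality now gives $\mathbb E\min_JZ_J\ge n/\theta$, which is (7). The second statement follows from $\mathbb E_\omega\min_JZ_J\le\min_J\mathbb E_\omega Z_J$. ∎

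### 3.3. Error analysis

An output of the exact model satisfies $\|P_\Lambda y-x\|^2=\|Q_\Lambda x\|^2+\|P_\Lambda\omega\|^2$. Hence (7) gives $R\ge c_0\min\{1,\rho^2\}$, however $\Lambda$ is chosen. This is the lower bound in (a). The next three propositions give the lower bounds in (d), (c) and (b).

**Proposition 3.4.** *Let $W$ be a nonnegative diagonal matrix depending measurably on $(x,\omega)$, and let $u=(I+\mathcal D^*W\mathcal D)^{-1}y$. Then $R(u)\ge c/r^2$.*

**Proof.** Put $M=\mathcal D^*W\mathcal D$, $v=y-u=Mu$, $\varepsilon=u-x$ and $R=R(u)$. Then $v=\omega-\varepsilon$, so

$$\langle u,v\rangle=\langle x,\omega\rangle+\langle\varepsilon,\omega-x\rangle-\|\varepsilon\|^2 .$$

The first term has mean zero. By the Cauchy–Schwarz inequality,

$$\mathbb E\langle u,v\rangle\le n\sqrt{(1+s^2)R}\le ns\sqrt{2R}. \tag{8}$$

The same image $u$ solves a second problem, with data $y'=u+\rho v$ and weights $\rho W$, because $(I+\rho M)u=y'$. Lemma 3.2 for these weights gives $u=\sum_J\pi_JP_Jy'$. The variance of this average is

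$$\sum_J\pi_J\|P_Jy'-u\|^2=\langle y',u\rangle-\|u\|^2=\rho\langle u,v\rangle .$$

Since $P_Jy'-u=\rho P_Jv-Q_Ju$, this reads

$$\sum_J\pi_J\big(\|Q_Ju\|^2+\rho^2\|P_Jv\|^2\big)=\rho\langle u,v\rangle. \tag{9}$$

Substituting $x=u-\varepsilon$ and $\omega=v+\varepsilon$, we obtain

$$\min_J\big(\|Q_Jx\|^2+\rho^2\|P_J\omega\|^2\big)\le2\rho\langle u,v\rangle+2\max\{1,\rho^2\}\|\varepsilon\|^2 .$$

Take expectations, apply (7) and (8), and divide by $\rho^2n$. Since $s/\rho=r$ and $\max\{\rho^{-2},1\}\le r^2$,

$$c_0\le2\sqrt{2r^2R}+2r^2R .$$

Thus $r^2R\ge c$. ∎

At a fixed point of PAAHT, each $a_i$ equals $0$ or $(\mathcal Du)_i$, so $u=H_\Lambda y$ for some $\Lambda$. Proposition 3.4 therefore covers every fixed point, for every reference image.

It also covers weighted ℓ₁ analysis denoising with oracle weights $\lambda_i\ge0$. For that minimizer $u$, take $W_{ii}=\lambda_i/|(\mathcal Du)_i|$, let $W_{ii}\to\infty$ where the coefficient vanishes, and use dominated convergence.

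**Proposition 3.5.** *If $T$ depends only on $x$, the global minimizer of (4) satisfies $R(\hat x)\ge c\min\{1,s/r^2\}$ for all $\lambda,\mu>0$.*

**Proof.** Keep the preceding notation, with $u=H_\Lambda y$ and $M=\mu\mathcal D_\Lambda^*\mathcal D_\Lambda$. The set $\Lambda$ depends on the noise. We control this by a degrees-of-freedom argument, as in [16].

Fix $x$, and hence $T$. The function $\Psi$ in (5) is a maximum of finitely many convex quadratics. Outside a closed null set it has gradient $u$ and Laplacian $\operatorname{tr}H_\Lambda$. By convexity, its distributional Laplacian is a nonnegative measure, so it dominates $\operatorname{tr}H_\Lambda\,dy$. Integrating by parts against the density of $N(x,I)$ and then averaging over $x$ gives

$$\mathbb E\operatorname{tr}H_\Lambda\le\mathbb E\langle\omega,u\rangle=\mathbb E\langle\omega,\varepsilon\rangle\le n\sqrt R. \tag{10}$$

For $0<\alpha\le1$, apply Lemma 3.2 to $(I+\alpha M)^{-1}$. Comparing eigenvalues gives

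$$\sum_J\pi_J\|Q_Ju\|^2\le\alpha\langle u,v\rangle,\qquad \sum_J\pi_J\operatorname{tr}P_J\le\alpha^{-1}\operatorname{tr}H_\Lambda .$$

Also, $\|Q_Jx\|^2\le2\|Q_Ju\|^2+2\|\varepsilon\|^2$. The second part of Lemma 3.3, together with (8) and (10), yields

$$c_0\rho^2\le2\alpha s\sqrt{2R}+2R+\rho^2\sqrt R/\alpha .$$

If $\sqrt R>c_0/2$, we are done. Otherwise take $\alpha=2\sqrt R/c_0$, which is positive by Proposition 3.4. Then $c_0\rho^2/2\le6sR/c_0$, so $R\ge c_0^2s/(12r^2)$. ∎

**Proposition 3.6.** *Let $n\ge\log r$ and let $T$ be of class* thr. *Every estimate of the form $u=f(y,T)$ satisfies $R(u)\ge c\min\{1,s^2/r^2\}$.*

**Proof.** We localize the cell-counting argument of [7]. First assume $s\ge r$.

Let $K=\{z:\|z-y\|\le2\sqrt n\}\times\mathbb R$. Let $\mathcal L(y)$ be the list of all sets $\{i:|(\mathcal Dz)_i|\le\tau\}$ with $(z,\tau)\in K$. Each such set is determined by which of the $2m$ linear functionals $\pm(\mathcal Dz)_i-\tau$ are positive. By Pajor's lemma, $|\mathcal L(y)|$ is at most the number of collections of these functionals that realize all positivity patterns on $K$.

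Suppose $\ell_1,\dots,\ell_k$ is such a collection.

- The functionals are independent. A relation $\sum b_j\ell_j=0$ with some $b_j>0$ would exclude the pattern $\{j:b_j>0\}$.
- They have a common zero in $K$. Choose one point of $K$ for each pattern. If the convex hull of their images in $\mathbb R^k$ missed the origin, some $\sum b_j\ell_j$ would be positive at all of them. This fails at the pattern $\{j:b_j<0\}$.

Their common kernel projects onto a fixed subspace of $\mathbb R^n$ of codimension at least $k-1$. That subspace must lie within $2\sqrt n$ of $y$. Since $y$ has variance at least $r^2$ per coordinate, Markov's inequality and (6) bound the probability of this by $e^{2n}r^{1-k}$. Hence

$$\mathbb E|\mathcal L(y)|\le re^{2n}(1+1/r)^{2m}\le e^{5n}.$$

The true set $T$ belongs to $\mathcal L(y)$ unless $\|\omega\|>2\sqrt n$, which has probability at most $1/4$. Given $y$, the image is an isotropic Gaussian with variance at least $1/2$ per coordinate. Apply (6) to the candidates $f(y,T')$ with $T'\in\mathcal L(y)$:

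$$\mathbb P(\|u-x\|^2\le bn)\le\tfrac14+e^{5n}(2eb)^{n/2}\le\tfrac12\qquad\text{for }b=e^{-11}/32 .$$

Thus $R(u)\ge b/2$.

If $s<r$, write $\omega=\rho\omega_1+\sqrt{1-\rho^2}\,\omega_2$ with independent standard Gaussians, and condition on $\omega_2$. Then $u/\rho$ estimates $x/\rho$ from $T$ and $x/\rho+\omega_1$. This is the case $s=r$, so $R(u)\ge b\rho^2/2$. ∎

**Remark 3.7.** The lower bounds also hold for $x\sim N(x_0,s^2I)$, that is, for a fixed image with added white texture. Indeed, (6) allows any mean, and only (8) changes. The constants in (c) and (d) then depend on an upper bound for $\|x_0\|^2/(ns^2)$.

## 4. Proposed frames and support selection

Taking $T=\varnothing$ returns $y$, whose error is $1$. This gives the upper bound $1$ in Theorem 3.1 and settles every bounded range of $r$. We may therefore assume that $r$ is large.

### 4.1. Thresholding in a random tight frame

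The next theorem rests on the idea of the null vector method for phase retrieval [17]: the rows nearly orthogonal to a vector determine its direction.

**Theorem 4.1.** *Let $r\ge27$, $n\ge2$ and $m=rn$. Fix $x^{\rm ref}\ne0$, put $p=x^{\rm ref}/\|x^{\rm ref}\|$, and draw $\mathcal D$ uniformly from the $m\times n$ tight frames. With probability at least $1-Ce^{-cn}$, the following holds for every $\theta\in[54,216]$, every $y$, and every $A$ with $\|A\|\le1$ and $\beta:=\|Ap\|\ge C/r$. If*

$$T=\{i:|(\mathcal Dp)_i|\le\theta/(r\sqrt m)\},\qquad\mu=r^2,\qquad\lambda>\|y\|^2/2,$$

*then the image $u$ in any global minimizer of (4) satisfies*

$$\Big\|u-\frac{\langle Ap,y\rangle}{\beta^2}\,p\Big\|\le\frac{C\|y\|}{\beta^3r}.$$

**Proof.** Write $\mathcal Dp=\xi/\|\xi\|$ with $\xi\sim N(0,I_m)$. For $0<t\le1$ we have $\mathbb P(|\xi_i|\le t)\ge0.48t$, and for all $t>0$ this probability is at most $0.8t$. So, outside an event of probability $Ce^{-cn}$:

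- $\sqrt m/2\le\|\xi\|\le2\sqrt m$;
- there is a set $T_0$ of $9n$ indices with $|\xi_i|\le27/r$;
- at most $432n$ indices have $|\xi_i|\le432/r$.

Then $T_0\subseteq T$ and $|T|\le432n$. In particular, $\|\mathcal D_Tp\|^2\le C/r^3$.

Given $\xi$, the restriction of $\mathcal D$ to $p^\perp$ is distributed as $G(G^*G)^{-1/2}$, where $G:p^\perp\to\xi^\perp$ is standard Gaussian. Let $\Pi$ project onto $\mathbb R^{T_0}\cap\xi^\perp$, which has dimension at least $9n-1$. By the singular value bounds of Section 2.3, we have $\sigma_{\min}(\Pi G)\ge\sqrt n$ and $\|G\|\le3\sqrt m$, except with probability $4e^{-n/2}$. Hence

$$\|\mathcal D_Th\|^2\ge\|\Pi\mathcal Dh\|^2\ge\|h\|^2/(9r)\qquad(h\perp p).$$

The two smallest eigenvalues of $M=\mathcal D_T^*\mathcal D_T$ therefore satisfy $\lambda_1\le C/r^3$ and $\lambda_2\ge1/(9r)$. Let $q$ be a unit eigenvector for $\lambda_1$ with $\langle p,q\rangle\ge0$. From $\lambda_2(1-\langle p,q\rangle^2)\le\langle p,Mp\rangle$ we get $\|p-q\|\le C/r$.

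Comparison with the zero image shows that $a_T=0$ and $\|y-Au\|\le\|y\|$. The normal equation is

$$\mu Mu=A^*(y-Au).$$

Write $u=\alpha q+h$ with $h\perp q$. The component of this equation orthogonal to $q$ gives $\|h\|\le9\|y\|/r$. Since $\|Au\|\le2\|y\|$ and $\|Aq\|\ge\beta/2$, it follows that

$$|\alpha|\le C\|y\|/\beta,\qquad\|u-\alpha p\|\le C\|y\|/(\beta r).$$

The component along $q$ gives $\langle Aq,y-Au\rangle=\mu\lambda_1\alpha$. Therefore

$$\langle Ap,y\rangle-\alpha\beta^2=\mu\lambda_1\alpha+\langle A(p-q),y-Au\rangle+\langle Ap,A(u-\alpha p)\rangle .$$

Each term on the right has size at most $C\|y\|/(\beta r)$. Dividing by $\beta^2$ completes the proof. ∎

**Upper bound in Theorem 3.1(b).** By Fubini's theorem, we can fix a frame for which the conclusion of Theorem 4.1 fails on a set of directions $p$ of probability at most $Ce^{-cn}$. Take $A=I$, $x^{\rm ref}=x$ and $\tau=108sr^{-3/2}$. This corresponds to $\theta=108s\sqrt n/\|x\|$, which lies in $[54,216]$ except with probability $Ce^{-cn}$.

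Outside the exceptional events,

$$\|H_Ty-x\|\le|\langle p,\omega\rangle|+C\|y\|/r .$$

On them, use $\|H_Ty\|\le\|y\|$ and the Cauchy–Schwarz inequality. Since $n\ge r^2$,

$$R(H_Ty)\le2/n+Cs^2/r^2+Cs^2e^{-cn}\le Cs^2/r^2. \qquad∎$$

### 4.2. Proposed algorithm

For any $T$, the error of the relaxed model can be written as

$$H_Ty-x=H_T\big(\omega-\mu\mathcal D_T^*\mathcal D_Tx\big). \tag{11}$$

Thresholding makes each term of the sum $\mathcal D_T^*\mathcal D_Tx$ small. We now choose the terms so that they also cancel one another, or cancel the noise. The frame has layers of decreasing weight, and each layer corrects the rounding error of the previous one, in the manner of successive refinement [18].

Put $k=2^{10}n$ and $t=13\cdot2^{10}/r$, and assume $t\le1/4$. Define $L$ by $4^L\le1/t<4^{L+1}$. For $0\le j\le L$, set

$$t_j=2^jt,\qquad\kappa_j=\frac{4^{1-j}}{kt_j}.$$

Note that $t_j\le\sqrt t\le1/2$. Layer $j$ consists of $\lceil3k/t_j\rceil$ independent standard Gaussian rows, multiplied by $\sqrt{\kappa_j}$. A further *base layer* is an independent copy of layer $0$.

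Let $B$ be the matrix formed by all the layers. It has at most $12k/t=12rn/13$ rows. Append the $n$ rows of $(\|B\|^2I-B^*B)^{1/2}$ and divide the whole matrix by $\|B\|$. This gives a tight frame $\mathcal D$ with at most $rn$ rows.

Our sets $T$ will contain only rows of $B$. Writing $M_T=B_T^*B_T$ and $\mu=\nu\|B\|^2$, we then have $H_T=(I+\nu M_T)^{-1}$.

For a unit vector $p$, write each unscaled row as $\pm(\xi_ip+g_i)$, with $\xi_i\ge0$ and $g_i\perp p$. The vector $g_i$ is standard Gaussian in $p^\perp$ and independent of $\xi_i$. A row of layer $j$ contributes $\kappa_j(\xi_i^2p+\xi_ig_i)$ to $M_Tp$.

---

**Algorithm 1** Support selection by balancing

**Input:** A unit vector $p$ and a target $w\perp p$ with $\|w\|\le1/2$.

1. In layer $j$, let $I_j$ be the first $k$ rows with $\xi_i\in[t_j,2t_j]$. Define $I_{\rm base}$ in the same way, using $t_0$.
2. Set $T=I_{\rm base}$ and $w_0=w-\kappa_0\sum_{i\in I_{\rm base}}\xi_ig_i$.
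3. For $j=0,\dots,L$:
   - Find $\theta\in[0,1]^{I_j}$ with $\kappa_j\sum_{i\in I_j}\theta_i\xi_ig_i=w_j$.
   - Round $\theta$ to a set $T_j\subseteq I_j$ such that $w_{j+1}=w_j-\kappa_j\sum_{i\in T_j}\xi_ig_i$ has norm at most $4^{-j-1}$.
   - Add $T_j$ to $T$.

**Output:** $T$.

---

### 4.3. Error analysis

**Lemma 4.2.** *Fix a unit vector $p$. With probability at least $1-C(\log r)e^{-cn}$ over $B$, both of the following hold.*

*(i) For every admissible target $w$, Algorithm 1 can be completed, and its output satisfies*

$$\|M_Tp-w\|\le49t,\qquad\langle h,M_Th\rangle\ge\|h\|^2/t\quad(h\perp p).$$

*(ii) There is a set $T$ such that $\ker\mathcal D_T$ is a line within distance $8t$ of $p$.*

**Proof.** A row of layer $j$ has $\xi_i\in[t_j,2t_j]$ with probability at least $0.48t_j$. The expected number of such rows is at least $1.44k$, so $I_j$ exists except with probability $e^{-cn}$.

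Condition on all the $\xi_i$. We claim that, except with probability $Ce^{-cn}$, the sums over $I_j$ satisfy

$$\sum_i\langle g_i,h\rangle_+\ge\frac k4\|h\|\ \ (h\perp p),\qquad\sum_i\|g_i\|^2\le2kn,\qquad\Big\|\sum_i\xi_ig_i\Big\|\le\frac{kt_j}8. \tag{12}$$

The last two are chi-square tail bounds, since $\sum\xi_i^2\le4kt_j^2$ and $kt_j/8=4t_j\sqrt{kn}$. For the first, consider

$$Z=\sup_{h\perp p,\ \|h\|=1}\ \sum_i\Big(\frac1{\sqrt{2\pi}}-\langle g_i,h\rangle_+\Big).$$

Symmetrization and contraction give $\mathbb EZ\le2\sqrt{kn}$. Moreover, $Z$ is a $\sqrt k$-Lipschitz function of the $g_i$. So $Z\le3\sqrt{kn}=3k/32$ except with probability $e^{-n/2}$, which proves the claim. By a union bound, we may assume that (12) holds in all $L+2$ layers.

(i) By (12), the convex set $\{\kappa_j\sum\theta_i\xi_ig_i:\theta\in[0,1]^{I_j}\}$ has support function at least $\kappa_jkt_j/4=4^{-j}$ on unit vectors of $p^\perp$. It therefore contains the ball of radius $4^{-j}$ in $p^\perp$.

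Include each $i$ in $T_j$ independently with probability $\theta_i$. The mean squared rounding error is at most

$$\tfrac14\kappa_j^2\sum_i\xi_i^2\|g_i\|^2\le2\kappa_j^2t_j^2kn\le(4^{-j-1})^2 .$$

Hence step $j$ is possible whenever $\|w_j\|\le4^{-j}$. This condition holds at the start, because $\|w_0\|\le\frac12+\kappa_0kt/8=1$.

The component of $M_Tp-w$ orthogonal to $p$ is $-w_{L+1}$, whose norm is less than $t$. Along $p$, layer $j$ contributes at most $4\kappa_jkt_j^2=16\cdot2^{-j}t$, and the base layer contributes at most $16t$. The total is at most $49t$.

Finally, applying (12) to $\pm h$ gives $\sum_{I_{\rm base}}|\langle g_i,h\rangle|\ge k\|h\|/2$. By the Cauchy–Schwarz inequality,

$$\langle h,M_Th\rangle\ge\kappa_0k\|h\|^2/4=\|h\|^2/t .$$

(ii) Consider the polyhedron of all $h\perp p$ with $\xi_i+\langle g_i,h\rangle\ge0$ for every $i\in I_{\rm base}$. It contains $0$. By (12), each of its points satisfies

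$$k\|h\|/4\le\sum_i\langle g_i,-h\rangle_+\le2kt .$$

It is therefore a polytope inside the ball of radius $8t$. At a vertex $h$, choose $n-1$ independent active constraints, and let $T$ be their index set. Then $\ker\mathcal D_T$ is the line through $p+h$. ∎

**Upper bounds in Theorem 3.1(a), (c) and (d).** By Fubini's theorem, fix $B$ such that the conclusions of Lemma 4.2 fail for $p=x/\|x\|$ with probability at most $C(\log r)e^{-cn}$. On this event, and on the further exceptional event in (d) below, take $T=\varnothing$. By the Cauchy–Schwarz inequality and $n\ge r^2$, these events add at most $C/r^2$ to the error.

For (a), use the line from part (ii), which depends only on $x$. Then

$$\mathbb E_\omega\|P_Ty-x\|^2\le64t^2\|x\|^2+1,$$

so the error is at most $Cs^2/r^2$.

For (c), run Algorithm 1 with $w=0$. Again $T$ depends only on $x$. All but one of the eigenvalues of $M_T$ are at least $1/t$. By (11) and $\|H_T\|\le1$,

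$$\mathbb E_\omega\|H_Ty-x\|^2\le\nu^2\|M_Tx\|^2+\operatorname{tr}H_T^2\le(49\nu t)^2\|x\|^2+1+nt^2/\nu^2 .$$

With $\nu=s^{-1/2}$, the error is at most $Cs/r^2$.

For (d), take $\nu=4/s$ and

$$w=\frac{\omega-\langle\omega,p\rangle p}{\nu\|x\|}.$$

Then $\|w\|\le1/2$ unless $\|\omega\|>2\|x\|/s$, an event of probability at most $Ce^{-cn}$. By (11) and part (i),

$$\|H_Ty-x\|\le\|\omega-\nu M_Tx\|\le|\langle\omega,p\rangle|+196\,t\,\|x\|/s .$$

The error is therefore at most $C/r^2$. This completes the proof of Theorem 3.1. ∎

**Remark 4.3.** The same rates are attained by local frames. If the image splits into $r\times r$ blocks, apply the construction with $n=r^2$ to each block. The models separate over the blocks, and the parameters $\lambda$, $\mu$ and $\tau$ are the same in all of them.

**Corollary 4.4.** *For every integer $r\ge2$ and $n\ge r^2$, there are a tight frame of redundancy at most $r$ and parameters for (4) with the following property. Let $\hat x$ be the output with $T$ thresholded from the true image. If an estimator $f(y)$ satisfies*

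$$\mathbb E_\omega\|f(y)-x\|^2\le K\big(1+\mathbb E_\omega\|\hat x-x\|^2\big)\qquad\text{for all }x\in\mathbb R^n,$$

*then $K\ge cr^2$.*

**Proof.** Use Theorem 3.1(b) with $s=1$, and average over $x\sim N(0,I)$. The Wiener bound gives $n/2\le K(1+Cn/r^2)$. ∎

For $r=\sqrt n$, the factor $2\log n+1$ of [5] must thus be replaced by a factor of order $n$.

## 5. Conclusions

We have determined the worth of an oracle support prior for denoising white Gaussian images. When signal and noise are comparable, the best tight frames of redundancy $r$ gain $20\log_{10}r+O(1)$ dB, although the image has no sparsity. No choice of nonnegative weights improves this order.

For stronger signals, the ℓ₂-relaxation increases what an ideal support can achieve, but thresholding the true image cannot realize that increase. An oracle experiment can also greatly overstate the room for practical improvement, because the support itself can encode the reference image.

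The lower bounds apply to every frame, including the B-spline framelet used in [1]. The upper bounds are proved only for the frames constructed here, and their constants are too large to give useful numbers at that framelet's redundancy of nine. Future work includes attaining the rates with undecimated filter banks, finding the sharp rate of the exact model with a thresholded support, and proving matching bounds for deblurring.

## References

[1] L. He, Y. Wang, J. Liu, C. Wang, S. Gao. Single image restoration through ℓ₂-relaxed truncated ℓ₀ analysis-based sparse optimization in tight frames. *Neurocomputing*, 2021, doi:10.1016/j.neucom.2021.02.053.

[2] L. He, Y. Wang, Z. Xiang. Support driven wavelet frame-based image deblurring. *Inform. Sciences*, 2019, 479, 250-269; arXiv:1603.08108.

[3] J. Portilla. Image restoration through ℓ₀ analysis-based sparse optimization in tight frames. *Proc. IEEE ICIP*, 2009, 3909-3912.

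[4] Y. Wang, W. Yin. Sparse signal reconstruction via iterative support detection. *SIAM J. Imaging Sci.*, 2010, 3(3).

[5] D. L. Donoho, I. M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 1994, 81(3).

[6] R. Giryes, Y. Plan, R. Vershynin. On the effective measure of dimension in the analysis cosparse model. *IEEE Trans. Inform. Theory*, 2015, 61(10); arXiv:1410.0989.

[7] N. T. Thao, M. Vetterli. Lower bound on the mean-squared error in oversampled quantization of periodic signals using vector quantization analysis. *IEEE Trans. Inform. Theory*, 1996, 42(2).

[8] V. K. Goyal, M. Vetterli, N. T. Thao. Quantized overcomplete expansions in ℝᴺ: analysis, synthesis, and algorithms. *IEEE Trans. Inform. Theory*, 1998, 44(1).

[9] J. Chen, M. Yuan. One-bit phase retrieval: optimal rates and efficient algorithms. arXiv preprint, 2024.

[10] R. Baraniuk, S. Foucart, D. Needell, Y. Plan, M. Wootters. Exponential decay of reconstruction error from binary measurements of sparse signals. *IEEE Trans. Inform. Theory*, 2017, 63(6).

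[11] K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, North-Holland, 2001.

[12] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[13] A. Pajor. *Sous-espaces ℓ₁ⁿ des espaces de Banach*. Hermann, 1985.

[14] A. Ben-Tal, M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.*, 1990, 139.

[15] M. Dereziński, R. Khanna, M. W. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. *Proc. NeurIPS*, 2020.

[16] F. R. Mikkelsen, N. R. Hansen. Degrees of freedom for piecewise Lipschitz estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 2018, 54(2).

[17] P. Chen, A. Fannjiang, G.-R. Liu. Phase retrieval by linear algebra. *SIAM J. Matrix Anal. Appl.*, 2017, 38(3).

[18] W. H. R. Equitz, T. M. Cover. Successive refinement of information. *IEEE Trans. Inform. Theory*, 1991, 37(2).
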